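# Empirical stochastic branch-and-bound under heavy-tailed noise: a convergence criterion and order-optimal sample allocation

Claude

*Autonomous unpublished manuscript*

The Empirical Stochastic Branch-and-Bound (ESB&B) algorithm is known to select only optimal singletons after a finite random number $k_0$ of iterations, provided that the feasible region and the variances are finite. This article extends that theorem to countably infinite regions and determines how large $k_0$ must be. We consider partitioning schemes that isolate the optimal solutions and sampling rules that visit every solution infinitely often. When the optimality gaps grow regularly and the noise distributions have comparable tails, one moment condition is necessary and sufficient for convergence. When the optimum is also unique, we bound the tail of $k_0$ from below for all such rules. A data-driven rule matches the bound up to constants and a superpolynomially small term, given a slightly stronger moment condition and, on infinite regions, a rough ordering of the solutions. With $N$ solutions, a unique optimum, gaps $\Delta_x$, and variances at most $\sigma^2$, this rule has $\mathrm E k_0=O(N+\sigma^2(\sum_x1/\Delta_x)^2)$, the smallest worst-case order that these sampling rules permit.

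**Keywords:** Stochastic branch-and-bound, optimization via simulation, convergence rate, heavy tails

## 1. Introduction

Algorithms for Discrete Optimization via Simulation (DOvS) commonly regard the solution with the largest cumulative sample mean as the best one found. On a finite region this choice is eventually correct if every solution is simulated infinitely often (Andradóttir, 1999). That argument does not say how long the user must wait, and it fails on an infinite region.

The ESB&B algorithm of Xu and Nelson (2013) uses the largest sample mean in a subregion as the bound for that subregion. It draws on stochastic branch-and-bound (Norkin *et al.*, 1998) and nested partitions (Shi and Ólafsson, 2000). Xu and Nelson assume a finite region, finite variances, and sampling probabilities bounded away from zero. They prove that the record sets are optimal singletons from some iteration $k_0$ onward, with probability one. Lu *et al.* (2021) add adaptive partitioning, again with an asymptotic guarantee on a finite region.

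Two other lines of work are close to ours. The first concerns infinite regions. Andradóttir (2006) obtains convergence by comparing only solutions that have been simulated sufficiently often, and Hong and Nelson (2006) obtain local convergence by making the sample sizes of visited solutions grow fast enough. We characterize when the unrestricted sample-mean comparison works with a fixed number of replications per visit.

The second line concerns the probability of correct selection at a given budget. Chen *et al.* (2000) and Glynn and Juneja (2004) study allocations for light-tailed noise, and Blanchet *et al.* (2008) treat heavy tails. Li *et al.* (2023, 2025) use boundary-crossing arguments to show that greedy and upper-confidence-bound procedures keep this probability away from zero with a budget linear in the number of solutions. The latter result needs only bounded variances. In contrast, $k_0$ is the time of the last error, as in the unverifiable sample complexity of Katz-Samuels and Jamieson (2020).

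We leave the bounds and record sets of ESB&B as they are and strengthen its convergence theorem in three ways.

1. Under regular growth of the gaps and comparable noise tails, Theorem 1 gives a necessary and sufficient condition for convergence on an infinite region. For quadratic gaps on $\mathbb Z^q$ and a common noise distribution, finite variance guarantees convergence exactly when $q\le4$.
2. For a unique optimum, Theorem 2 gives a lower bound on the tail of $k_0$ that holds for every sampling rule that visits all solutions infinitely often. A new rule attains it up to constants and a superpolynomially small term. The upper bound needs a slightly stronger moment condition and, on infinite regions, a rough ordering of the solutions.
3. For finite regions and finite variances, Theorem 3 gives an explicit finite-time bound under the original hypotheses. For a unique optimum, it also identifies the best worst-case order of $\mathrm Ek_0$ over these rules, for every configuration of gaps.

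We know of no earlier result of these kinds for ESB&B. The lower bounds are specific to comparing sample means. They do not apply to procedures built on robust estimators, such as those of Kagrecha *et al.* (2022).

Section 2 describes the algorithm and proves the convergence criterion. Section 3 introduces the allocation rule and bounds $k_0$. Section 4 applies the results to examples, and Section 5 discusses what remains open.

## 2. Convergence of ESB&B

We wish to maximize $\mu(x)$ over a finite or countably infinite set $\mathrm X$. The maximum $\mu^*$ is attained on a finite set $\mathrm X^*\ne\mathrm X$, and a non-optimal solution has gap $\Delta_x=\mu^*-\mu(x)$. When the optimum is unique we call it $x^*$.

The $i$th replication at $x$ returns $\mu(x)+\varepsilon_i(x)$, where $\varepsilon_i(x)$ is a copy of an integrable, mean-zero variable $\varepsilon(x)$. The noise variables are independent of each other and of the algorithm's random numbers. We write $S_n(x)=\sum_{i\le n}\varepsilon_i(x)$, with $S_0(x)=0$.

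### 2.1. *The algorithm and the assumptions*

The following form of ESB&B leaves the partitioning scheme and the sampling rule open. Both may be random and may depend on the past.

**ESB&B algorithm**

*Step 0. Initialization:* Start with $k=0$, the partition $\{\mathrm X\}$, and the record set $R^0=\mathrm X$.

*Step 1. Partitioning:* Unless $R^k$ is a singleton, split it into two or more non-empty subregions.

*Step 2. Bounding:* Choose between one and $\vartheta$ distinct solutions and *visit* each. A first visit produces $\Delta n_{\rm F}\ge1$ replications and a later visit produces $\Delta n_{\rm A}\ge1$. The bound of a subregion is the largest cumulative sample mean among its visited solutions, or $-\infty$ if it has none.

*Step 3. Updating:* Let $R^{k+1}$ be a subregion with the largest bound, increase $k$ by one, and return to Step 1.

Let $b=\max\{\Delta n_{\rm F},\Delta n_{\rm A}\}$. At the start of an iteration, $n(x)$ is the number of replications at $x$ and $\bar Y(x)$ is their mean. For $k\ge1$, the *incumbent* is a solution in $R^k$ with the largest sample mean. Define
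$$
k_0=\inf\{k:\ R^j\text{ is a singleton contained in }\mathrm X^*\text{ for all }j\ge k\}.
$$

A sampling rule is *exhaustive* if, with probability one, it visits every solution infinitely often. It has *floor* $p>0$ if in every iteration each solution is visited with conditional probability at least $p$. The hypothesis of Xu and Nelson (2013), together with their solution sampler, provides a floor.

We assume throughout that there is a constant $h$ such that each optimal solution belongs to at most $h$ of the subregions that are split. If $|\mathrm X|=N<\infty$, then $h=N-1$ works for every scheme. Consequently, if the incumbent is optimal from iteration $\kappa$ onward, then
$$
k_0<\infty,\qquad\text{and}\qquad k_0\le\kappa+h\ \text{ if the optimum is unique}.\tag{1}
$$

The objective enters the results through the counting function
$$
B(a)=\sum_{x\notin\mathrm X^*}\left\lfloor\frac a{\Delta_x}\right\rfloor
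=\#\{(x,n):x\notin\mathrm X^*,\ n\ge1,\ n\Delta_x\le a\}.
$$
It counts the replications at which a single error of size $a$ would make a non-optimal solution look optimal.

**Assumption 1.** $B(a)$ is finite for every $a$, so that $\Delta=\min_{x\notin \mathrm X^*}\Delta_x>0$. For some constant $K$, we have $B(2a)\le KB(a)$ for all $a\ge\Delta$.

**Assumption 2.** If $\mathrm X$ is infinite, then the negative parts of the $\varepsilon(x)$ are uniformly integrable, and there are a constant $K\ge1$ and a random variable $\xi\ge0$ such that
$$
K^{-1}\Pr\{\xi>Kt\}\le\Pr\{\varepsilon(x)>t\}\le K\Pr\{K\xi>t\},\qquad x\in\mathrm X,\ t\ge K.
$$

Both assumptions hold automatically on a finite region. Assumption 2 holds with $\xi=\varepsilon^+$ when every solution has the noise distribution of one variable $\varepsilon$.

Below, $c$ and $C$ are positive constants that may depend on the problem and the algorithm and may change between occurrences. With $s=\log_2K$, the definition of $B$ and Assumption 1 give
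$$
B(2a)\ge2B(a),\qquad B(\theta a)\le C_\theta\{B(a)+1\},\qquad \frac a{2\Delta}\le B(a)\le Ca^s.\tag{2}
$$
The first two statements hold for all $a\ge0$ and $\theta\ge1$, and the third for $a\ge\Delta$. Since at most $B(a)$ gaps are at most $a$, we also have $\sum_{x\notin\mathrm X^*}\Delta_x^{-m}<\infty$ for $m>s$.

### 2.2. *Bounds on misleading observations*

The first lemma controls all sample means at once. Its proof uses truncation in the manner of Fuk and Nagaev (1971). A counting function plays a similar role in strong laws with multidimensional indices (Smythe, 1974; Gut, 1978).

We need the following consequence of the maximal form of Bennett's (1962) inequality. If finitely many independent mean-zero variables are at most $z$ and have total variance at most $v$, then some partial sum exceeds $u>0$ with probability at most $\{ev/(zu)\}^{u/z}$.

**Lemma 1.** *Consider any family of mean-zero noise variables $\varepsilon(x)$ and positive numbers $\Delta_x$ whose counting function satisfies Assumption 1. Suppose that the negative parts are uniformly integrable, the upper inequality in Assumption 2 holds, and $\mathrm EB(\xi)<\infty$. Then there are a constant $\lambda\ge0$ and an almost surely finite $W\ge0$ such that*
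$$
S_{n'}(x)-S_n(x)\le W+(n'/4+\lambda n)\Delta_x\qquad\text{for all }x\text{ and }0\le n\le n'.\tag{3}
$$
*For every $m\ge1$ there are $c$ and $C$ such that, for all large $a$,*
$$
\Pr\{W>a\}\le C\,\mathrm E[B(\xi);\,\xi>ca]+C\left(a^{-1}+\mathrm E\min\{\xi,\xi^2/a\}\right)^m.\tag{4}
$$

**Proof.** By uniform integrability, there is an $\ell>0$ such that $\varepsilon'(x)=\max\{\varepsilon(x),-\ell\}$ has mean at most $\Delta/8$ for every $x$. Let $S'_n(x)$ be the corresponding sums, and put
$$
W=\sup_{x,\ n\ge0}\{S'_n(x)-n\Delta_x/4\}.
$$
Since $S_{n'}-S_n\le S'_{n'}-S'_n\le S'_{n'}+\ell n$, Inequality (3) holds with $\lambda=\ell/\Delta$.

By (2), $\mathrm E\xi<\infty$, so the expression in parentheses in (4) tends to zero. It therefore suffices to treat $m>s$.

Let $A(t)$ be the event that $S'_n(x)-n\Delta_x/8>t/16$ for some pair with $n\Delta_x\le t$. If $S'_n(x)-n\Delta_x/4>a$, then $A(t)$ occurs for the smallest $t\in\{a,2a,4a,\ldots\}$ with $n\Delta_x\le t$. Hence
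$$
\Pr\{W>a\}\le\sum_{i\ge0}\Pr A(2^ia).
$$

Set $\delta=1/(32m)$. The event $A(t)$ involves $B(t)$ replications. For large $t$, the probability that one of their noise values exceeds $\delta t$ is at most $KB(t)\Pr\{K\xi>\delta t\}$.

Otherwise we may replace $\varepsilon'$ by $\min\{\varepsilon',\delta t\}$. This variable has mean at most $\Delta_x/8$ and second moment at most $Ctg(t)$, where
$$
g(t)=\frac{1+\mathrm E\min\{\xi,t\}^2}{t}.
$$
After centering it is at most $\delta t+\ell\le2\delta t$. Apply Bennett's inequality to each $x$, with $z=2\delta t$, $u=t/16$, and $v=Ct^2g(t)/\Delta_x$. The resulting bound is $\{Cg(t)/\Delta_x\}^m$, which is summable over $x$. Thus
$$
\Pr A(t)\le KB(t)\Pr\{K\xi>\delta t\}+Cg(t)^m.
$$

Now sum over $t=2^ia$. By (2), the first terms total at most
$$
2K\,\mathrm E[B(K\xi/\delta);\,K\xi>\delta a]\le C\,\mathrm E[B(\xi);\,\xi>ca].
$$
For the second terms, use $\sum_ig(2^ia)^m\le\{\sum_ig(2^ia)\}^m$ and
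$$
\sum_ig(2^ia)\le2/a+4\,\mathrm E\min\{\xi,\xi^2/a\}.
$$
This proves (4). Its right-hand side tends to zero, so $W<\infty$ almost surely. ■

The second lemma applies to every exhaustive rule, even one that knows the problem. Such a rule can postpone a replication, but it must eventually perform it.

**Lemma 2.** *Let $\beta>0$ satisfy $\beta\ge16|\mathrm X^*|\sup_x\mathrm E|\varepsilon(x)|$, and define*
$$
\varphi(x,j)=\Pr\{\varepsilon(x)>bj(\Delta_x+3\beta)\},\qquad x\notin\mathrm X^*,\ j\ge1.
$$
*Let $Q(k)$ be the infimum of the sum of these numbers after at most $4\vartheta k$ of them are removed. Under any exhaustive rule,*
$$
\Pr\{k_0>k\}\ge\frac{Q(k)}{12+3Q(k)},\tag{5}
$$
*where the ratio is $1/3$ if $Q(k)=\infty$. With at least the same probability, a visit in iteration $k$ or later leaves a non-optimal solution with sample mean above $\mu^*+2\beta$.*

*If the optimum is unique, then (5) also holds for all large $k$ when $Q(k)$ is formed from the numbers $\varphi(x^*,j)=\Pr\{-\varepsilon(x^*)>bj(\Delta+3\beta)\}$.*

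**Proof.** After its $j$th visit, a solution has $n_j=\Delta n_{\rm F}+(j-1)\Delta n_{\rm A}\le bj$ replications. At most $\vartheta k$ visits precede iteration $k$. Hence there are at most $4\vartheta k$ pairs $(x,j)$ for which the $j$th visit to $x$ precedes iteration $k$ with probability above $1/4$. Let $U$ be any finite set of the other pairs, and let $Q=\sum_U\varphi(x,j)$.

Call $(x,j)\in U$ *exposed* if the following three conditions hold:

- the $j$th visit to $x$ occurs in iteration $k$ or later;
- $S_{n_j-1}(x)\ge-\beta n_j$;
- $S_n(y)\le\beta n$ for all $n$ and all $y\in\mathrm X^*$.

Sample means form a reverse martingale, so $\Pr\{\sup_n|S_n(y)|/n>\beta\}\le\mathrm E|\varepsilon(y)|/\beta$ for every $y$. The last two conditions therefore fail with probability at most $1/16$ each. Since the rule is exhaustive, each pair in $U$ is exposed with probability at least $1/2$.

Let $\Lambda$ be the sum of $\varphi$ over the exposed pairs. From $\Lambda\le Q$ and $\mathrm E\Lambda\ge Q/2$ we obtain $\Pr\{\Lambda\ge Q/4\}\ge1/3$.

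Say that $(x,j)$ *jumps* if $\varepsilon_{n_j}(x)>bj(\Delta_x+3\beta)$, and let $A$ be the event that an exposed pair jumps. Reveal the algorithm's random numbers and all noise of the optimal solutions at the outset. Reveal the other replications in the order in which they are generated. Whether $(x,j)$ is exposed is known just before $\varepsilon_{n_j}(x)$ is revealed, and its conditional probability of jumping is $\varphi(x,j)$. Decomposing $A$ by the first exposed pair that jumps gives
$$
\begin{aligned}
\Pr A&=\sum_U\varphi(x,j)\Pr\{(x,j)\text{ is exposed and no exposed pair jumped earlier}\}\\
&\ge\mathrm E[\Lambda;A^c]\ \ge\ \frac Q4\left(\frac13-\Pr A\right).
\end{aligned}
$$
Thus $\Pr A\ge Q/(12+3Q)$.

When an exposed pair jumps, the iteration ends with $\bar Y(x)>\mu^*+2\beta$, while all optimal sample means are at most $\mu^*+\beta$. The next incumbent is not optimal. Letting $U$ increase proves the first two claims.

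For the last claim, fix $y$ with $\Delta_y=\Delta$ and reveal its noise at the outset in place of that of $x^*$. Replace the last two conditions for exposure by these three: $S_{n_j-1}(x^*)\le\beta n_j$; $S_n(y)\ge-\beta n$ for all $n$; and $y$ is visited before iteration $k$. For large $k$ they fail with total probability at most $1/4$. A downward jump of an exposed pair leaves $\bar Y(x^*)<\mu(y)-2\beta<\bar Y(y)$. The rest of the argument is unchanged. ■

Suppose that $\mathrm X$ is infinite. Assumption 2 makes $\sup_x\mathrm E|\varepsilon(x)|$ finite and gives $\varphi(x,j)\ge K^{-1}\Pr\{\xi>Cj\Delta_x\}$. At least $B(c\xi)$ pairs satisfy $\xi>Cj\Delta_x$. By (2), for $k\ge1$,
$$
Q(k)\ge K^{-1}\mathrm E\big(B(c\xi)-4\vartheta k\big)^+\ge c\,\mathrm E\big(B(\xi)-Ck\big)^+.\tag{6}
$$

### 2.3. *The convergence criterion*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the sampling rule be exhaustive. If $\mathrm X$ is finite, then $k_0<\infty$ almost surely. If $\mathrm X$ is infinite, then*
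$$
\Pr\{k_0<\infty\}=\begin{cases}1,&\mathrm EB(\xi)<\infty,\\0,&\mathrm EB(\xi)=\infty.\end{cases}
$$

**Proof.** By the strong law, $\bar Y(x)\to\mu(x)$ for each $x$. With (1), this settles the finite case, which is essentially the argument of Xu and Nelson (2013).

Suppose that $\mathrm X$ is infinite and $\mathrm EB(\xi)<\infty$. Apply Lemma 1 to the non-optimal solutions. By (3) with $n=0$, any such solution with $n(x)\Delta_x>2W$ has $\bar Y(x)<\mu^*-\Delta/4$. Only $B(2W)<\infty$ pairs $(x,n)$ satisfy $n\Delta_x\le2W$, and an exhaustive rule eventually passes all of them. The optimal sample means tend to $\mu^*$, so the incumbent is eventually optimal and (1) applies.

Now suppose that $\mathrm EB(\xi)=\infty$. By (6), $Q(k)=\infty$ for every $k$. Let $k\to\infty$ in Lemma 2. With probability at least $1/3$, infinitely many pairs $(x,j)$ satisfy
$$
\mu(x)+S_{n_j}(x)/n_j>\mu^*+2\beta.
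$$
Each $x$ contributes only finitely many such pairs, by the strong law. The event that infinitely many $x$ contribute is a tail event of the independent noise sequences indexed by $x$, so it has probability one. An exhaustive rule reaches all these pairs, while the optimal sample means tend to $\mu^*$. The incumbent is therefore non-optimal infinitely often. ■

## 3. Using deficits for sample allocation

Theorem 1 does not distinguish among exhaustive rules, but the size of $k_0$ does. Let $\eta^*$ be the sample mean of the incumbent. The *deficit* of a visited solution is
$$
n(x)\{\eta^*-\bar Y(x)\},
$$
which is roughly the size of the outlier that $x$ would need to take the lead. Our rule simulates the solution with the smallest deficit. It also protects an optimal solution that has had bad luck, by returning to promising solutions with few replications.

Differences of cumulative sums go back to Paulson (1964). Sampling both a leader and a challenger is familiar from top-two methods (Russo, 2020), and the protective step adapts sequential halving (Karnin *et al.*, 2013).

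The rule uses a list $x_1,x_2,\ldots$ of all solutions and a fixed distribution $\pi$ that gives every solution positive probability. The iterations are grouped into consecutive epochs $e=1,2,\ldots$. Epoch $e$ has parameter $M=4^e$ and consists of the stages $w=2^e,2^{e-1},\ldots,2$, in that order. Stage $w$ lasts $3M/w$ iterations.

**Algorithm SA-Def**

In each iteration select the following solutions, skipping any step that has no candidate.

*Step 1.* The first unvisited solution in the list.

*Step 2.* A solution drawn from $\pi$.

*Step 3.* The incumbent.

*Step 4.* A visited solution, other than the incumbent, with the smallest deficit.

*Step 5.* A solution with the largest sample mean among those with $1\le n(x)\le M/w^2$.

The rule uses neither the gaps nor the noise distributions. Any further solutions may be visited as well. In particular, these five choices can be added to the subregion-based allocations of Xu and Nelson (2013).

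**Lemma 3.** *Suppose that SA-Def is used, the optimum is unique, and (3) holds for all non-optimal $x$. Let $x^*$ and every $x$ with $\Delta_x\le2W$ be visited before iteration $\kappa$, and let $|\bar Y(x^*)-\mu^*|\le\Delta/4$ from iteration $\kappa$ onward. Then*
$$
k_0\le\kappa+B\big((7+4\lambda)W\big)+h.
$$

**Proof.** Suppose that $x\ne x^*$ is the incumbent at an iteration $j\ge\kappa$, with $n'$ replications. Then $S_{n'}(x)\ge3n'\Delta_x/4$, so (3) gives $n'\Delta_x\le2W$. In particular, $x$ was visited before iteration $\kappa$.

We claim that each of the iterations $\kappa,\ldots,j$ visits a non-optimal $y$ with
$$
1\le n(y)\le(7+4\lambda)W/\Delta_y.
$$
If the incumbent is non-optimal, then Step 3 does so, by the preceding calculation.

Otherwise the incumbent is $x^*$, and $x$ is a candidate in Step 4 with some count $n\le n'$. By (3) and the lower bound on $S_{n'}(x)$, its deficit is at most
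$$
\tfrac54n\Delta_x-S_n(x)\le W+\left\{(\tfrac54+\lambda)n-\tfrac12n'\right\}\Delta_x\le(\tfrac52+2\lambda)W.
$$
The solution $y$ chosen in Step 4 has deficit at least
$$
\tfrac34n(y)\Delta_y-S_{n(y)}(y)\ge\tfrac12n(y)\Delta_y-W.
$$
Comparing the two bounds proves the claim.

A pair $(y,n(y))$ can be used only once, so $j-\kappa+1\le B((7+4\lambda)W)$. Now apply (1). ■

We use one more elementary fact. If $x$ is visited in each iteration with conditional probability at least $p$, then its number of visits dominates a binomial variable. Chernoff's bound gives
$$
\Pr\{n(x)\le pk/2\text{ at iteration }k\}\le e^{-pk/8}.\tag{7}
$$

### 3.1. *The tail of the convergence time*

For a unique optimum, define
$$
\Psi(t)=\mathrm E\big(-\varepsilon(x^*)-t\big)^++
\begin{cases}\sum_{x\ne x^*}\mathrm E\big(\varepsilon(x)-t\big)^+,&\mathrm X\text{ finite},\\[2pt]
\mathrm E\big(B(\xi)-t\big)^+,&\mathrm X\text{ infinite}.\end{cases}
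$$
On an infinite region we ask that good solutions do not appear too late in the list:
$$
i\le C\,B(\Delta_{x_i})\qquad\text{for every non-optimal }x_i.\tag{8}
$$
Section 4.1 shows that listing by distance from the origin is enough when the gaps grow like a power of that distance.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the optimum be unique.*

*(a) For every exhaustive rule there are $c$ and $C$ such that, for all large $k$,*
$$
\Pr\{k_0>k\}\ge c\min\{1,\Psi(Ck)\}.
$$

*(b) Suppose either that $\mathrm X$ is finite and the rule has a floor, or that $\mathrm X$ is infinite and SA-Def is used with a list satisfying (8). If $\Psi(t)=O(t^{-\rho})$ for some $\rho>0$, then for every $m$ there are $c$ and $C$ such that, for all large $k$,*
$$
\Pr\{k_0>k\}\le C\Psi(ck)+Ck^{-m}.
$$

*(c) Let $r>0$. For the rules in (b), $\mathrm Ek_0^r<\infty$ if and only if $\mathrm E[\varepsilon(x^*)^-]^{r+1}<\infty$ and*
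$$
\sum_{x\ne x^*}\mathrm E[\varepsilon(x)^+]^{r+1}<\infty\quad(\mathrm X\text{ finite}),\qquad
\mathrm EB(\xi)^{r+1}<\infty\quad(\mathrm X\text{ infinite}).
$$
*If these moment conditions fail, then $\mathrm Ek_0^r=\infty$ for every exhaustive rule.*

**Proof.** (a) For a random variable $Z$ and a constant $\theta>0$, remove at most $4\vartheta k$ terms from $\sum_{j\ge1}\Pr\{Z>\theta j\}$. What remains is at least
$$
\mathrm E(Z/\theta-1-4\vartheta k)^+\ge c\,\mathrm E(Z-Ck)^+.
$$
Use this in Lemma 2 with $Z=-\varepsilon(x^*)$ and, on a finite region, with each $Z=\varepsilon(x)$, $x\ne x^*$. On an infinite region use (6) for the non-optimal solutions. The largest of these finitely many bounds gives (a).

(b) The hypothesis on $\Psi$ implies that the positive parts of the variables appearing in it have a finite moment of order $1+\rho'$ for some $\rho'\in(0,1]$. On an infinite region the same follows for $\xi$ and $\varepsilon(x^*)^+$, by (2) and Assumption 2. Since $\min\{\xi,\xi^2/a\}\le\xi^{1+\rho'}a^{-\rho'}$, the last term of (4) can be made $O(a^{-m})$ for any $m$.

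First consider a single mean-zero variable $Z$ with $\mathrm E(Z^+)^{1+\rho'}<\infty$, and fix $g>0$. Let $L$ be the last $n$ at which the sum of $n$ independent copies exceeds $ng$, or zero if there is none. Apply Lemma 1 to a family with one member, with gap $2g$ and $\xi=Z^+$. Then $L\le2W/g$. Using $\mathrm E[Z;Z>2t]\le2\mathrm E(Z-t)^+$, we get
$$
\Pr\{L>k\}\le C\,\mathrm E(Z-ck)^++Ck^{-m}.\tag{9}
$$

Let $\mathrm X$ be finite. Apply (9) with $g=\Delta/4$ to $-\varepsilon(x^*)$ and to each $\varepsilon(x)$, $x\ne x^*$. Once every count exceeds its own $L$, the incumbent is always $x^*$. The bound follows from (1), (7), and (9).

Let $\mathrm X$ be infinite. Let $\tau$ be the first iteration from which $x^*$ has been visited and $|\bar Y(x^*)-\mu^*|\le\Delta/4$ always holds. Apply (9) to both $\varepsilon(x^*)$ and $-\varepsilon(x^*)$, and (7) with $p=\pi(x^*)$. For large $t$, Assumption 2 and (2) give $\mathrm E(\varepsilon(x^*)-t)^+\le C\,\mathrm E(B(\xi)-ct)^+$. Hence
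$$
\Pr\{\tau>k\}\le C\Psi(ck)+Ck^{-m}.
$$

Take $W$ from Lemma 1 for the non-optimal solutions. By (8), every $x$ with $\Delta_x\le2W$ is visited within $CB(2W)$ iterations. Lemma 3 and (2) now give
$$
k_0\le\tau+C\{B(W)+1\}.
$$

It remains to bound the tail of $B(W)$. For large $k$, choose $a$ with $B(a)\le k<B(2a)$. By (2), $a\ge ck^{1/s}$, and $\xi>ca$ implies $B(\xi)>c'k$ for some $c'>0$. Therefore (4), with its exponent taken large enough, yields
$$
\Pr\{B(W)>k\}\le\Pr\{W>a\}\le C\,\mathrm E\big(B(\xi)-c'k/2\big)^++Ck^{-m}.
$$
This proves (b).

(c) For $V\ge0$,
$$
\int_0^\infty t^{r-1}\mathrm E(V-t)^+\,dt=\frac{\mathrm EV^{r+1}}{r(r+1)}.
$$
Necessity for every exhaustive rule now follows from (a). The stated moment conditions imply $\Psi(t)=O(t^{-r})$, so sufficiency follows from (b) with $m>r$. ■

On a finite region, part (c) is a counterpart for adaptive sampling of the theorem of Baum and Katz (1965). It shows that second moments, which convergence does not require, are what make $\mathrm Ek_0$ finite.

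### 3.2. *Finite-time bounds under finite variance*

The constants in Theorem 2 depend on the problem. We now make this dependence explicit on a finite region. Put
$$
H=\sum_{x\notin\mathrm X^*}\frac1{\Delta_x},\qquad H_2=\sum_{x\notin\mathrm X^*}\frac1{\Delta_x^2}.
$$

**Theorem 3.** *Let $|\mathrm X|=N<\infty$ and $\mathrm{Var}\,\varepsilon(x)\le\sigma^2$ for all $x$.*

*(a) Under any rule with floor $p$, the expected number of iterations whose record set is not an optimal singleton is at most*
$$
N+1+\frac{8+8\ln N+256\sigma^2H_2}{p}.
$$
*If the optimum is unique, then $\mathrm Ek_0$ satisfies the same bound.*

*(b) If the optimum is unique and SA-Def is used, with any list and any $\pi$, then*
$$
\mathrm Ek_0\le129N+17000\,\sigma^2H^2.
$$

*(c) Fix any $N$ objective values with a unique maximum, and any rule that is exhaustive on every problem. There are an assignment of these values to the solutions and a common noise distribution with variance at most $\sigma^2$ for which*
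$$
\Pr\left\{k_0>\frac{N+\sigma^2H^2}{16\vartheta}\right\}\ge\frac1{13000\,b^2}.
$$

For fixed $\vartheta$ and $b$, parts (b) and (c) show that the best worst-case order of $\mathrm Ek_0$ is $N+\sigma^2H^2$, whatever the gaps are.

**Proof.** Kingman's (1962) inequality states that $\mathrm E\sup_{n\ge0}\{S_n(x)-ng\}\le\sigma^2/(2g)$ for $g>0$. The same bound holds for $-S_n(x)$.

Let $L_x(g)$ be the last $n$ with $|S_n(x)|>ng$, or zero if there is none. If $\pm S_n>ng$, then $n\le(2/g)\sup_i\{\pm S_i-ig/2\}$. Hence
$$
\mathrm EL_x(g)\le4\sigma^2/g^2.\tag{10}
$$

(a) Fix an optimal solution $x^*$. Let $L$ be the largest of $L_{x^*}(\Delta/4)$ and the $L_x(\Delta_x/4)$ with $x\notin\mathrm X^*$. By (10), $\mathrm EL\le128\sigma^2H_2$.

The incumbent is optimal from the first iteration $\kappa$ at which all counts exceed $L$. By (7),
$$
\Pr\{\kappa>k\}\le\Pr\{L>pk/2\}+\min\{1,Ne^{-pk/8}\}.
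$$
Summing over $k$ gives $\mathrm E\kappa\le2+(2\mathrm EL+8+8\ln N)/p$. From iteration $\kappa$ onward, every record set that is not an optimal singleton is split, and there are at most $N-1$ splits. Together with (1), this proves (a).

(b) Define
$$
W=\sum_{x\ne x^*}\Big[\sup_{n\ge0}\{S_n(x)-n\Delta_x/4\}+\sup_{n\ge0}\{-S_n(x)-n\Delta_x/4\}\Big].
$$
Then (3) holds with $\lambda=1/4$, and Kingman's inequality gives $\mathrm EW\le4\sigma^2H$. Since $B(a)\le aH$,
$$
\mathrm EB(8W)\le32\sigma^2H^2.\tag{11}
$$

We next use Step 5 to find an iteration $\kappa$ for Lemma 3. Order the non-optimal solutions as $y_1,\ldots,y_{N-1}$, with gaps $d_1\le\cdots\le d_{N-1}$. Set $d_i=\infty$ for $i\ge N$ and $L_x(\infty)=0$. Define
$$
Z=\sum_{w=2,4,8,\ldots}\Big[w^2L_{x^*}(d_{w/2}/4)+w\sum_{w\le i<N}L_{y_i}(d_i/2)\Big].
$$
Consider the first epoch $e$ with $M=4^e\ge8N+Z$. At least $3M/8\ge N$ iterations precede it, so every solution has been visited.

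Let $I(w)$ be the statement $n(x^*)>L_{x^*}(d_w/4)$. Once true, it remains true. The term $w=2^{e+1}$ of $Z$ gives $4M\,L_{x^*}(d_{2^e}/4)\le M$, so $L_{x^*}(d_{2^e}/4)=0$. Thus $I(2^e)$ holds when the epoch begins.

Suppose that $I(w)$ holds when stage $w$ begins, and that $n(x^*)\le M/w^2$ throughout the stage. Then $x^*$ is always a candidate in Step 5, so each solution chosen there has sample mean at least $\mu^*-d_w/4$. There are two kinds of choices.

- A chosen $y_i$ with $i\ge w$ has sample mean at least $\mu(y_i)+3d_i/4$, so $n(y_i)\le L_{y_i}(d_i/2)$. There are at most $Z/w\le M/w$ such choices.
- There are at most $w$ other solutions, and each can be chosen at most $M/w^2$ times.

This allows only $2M/w$ choices in $3M/w$ iterations, a contradiction. The stage therefore ends with
$$
n(x^*)>M/w^2\ge L_{x^*}(d_{w/2}/4),
$$
which is $I(w/2)$. By induction, $I(1)$ holds when the epoch ends.

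The first $e$ epochs contain fewer than $4M$ iterations, so Lemma 3 applies with
$$
\kappa=4M\le16(8N+Z).\tag{12}
$$

To bound $\mathrm EZ$, note that $v/d_v\le2\sum_{v/2<i\le v}1/d_i$ when $v$ is a power of two. Hence $\sum_ww/d_{w/2}\le4H$. Also $i/d_i\le H$, and the powers of two not exceeding $i$ sum to at most $2i$. By (10),
$$
\mathrm EZ\le64\sigma^2(4H)^2+32\sigma^2\sum_i\frac i{d_i^2}\le1056\,\sigma^2H^2.
$$
Combining this with (11), (12), and Lemma 3, where $h=N-1$, proves (b).

(c) First suppose that $\sigma^2H^2\ge N$. Put $J=16b\sigma^2H$, so that $J\ge\sigma$. Let the noise take each of the values $\pm J$ with probability $\sigma^2/(2J^2)$, and the value zero otherwise. Its variance is $\sigma^2$ and $\mathrm E|\varepsilon|=\sigma^2/J\le\Delta/16$, so Lemma 2 applies with $\beta=\Delta$.

At least $2\sigma^2H^2-N\ge\sigma^2H^2$ pairs satisfy $j\Delta_x\le2\sigma^2H$. For each of them $bj(\Delta_x+3\beta)<J$, so
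$$
\varphi(x,j)=\frac1{512\,b^2\sigma^2H^2}.
$$
For $k=\lfloor\sigma^2H^2/(8\vartheta)\rfloor$ we obtain $Q(k)\ge1/(1024b^2)$, and (5) proves the claim.

Now suppose that $\sigma^2H^2<N$. Use zero noise and assign the values uniformly at random. Until it is visited, the optimum is uniformly distributed among the unvisited solutions. Hence $\Pr\{k_0\le k\}\le\vartheta k/N$. For some assignment, $\Pr\{k_0>N/(2\vartheta)\}\ge1/2$, which proves the claim. ■

## 4. Evaluation

Three examples show what the theorems imply and why the bounds on $k_0$ require a unique optimum.

### 4.1. *Illustration: a bowl on the whole lattice*

Let $\mathrm X=\mathbb Z^q$, and suppose that $c\|x\|^\gamma\le\Delta_x\le C\|x\|^\gamma$ outside a finite set, where $\gamma>0$. Let every solution have the noise distribution of $\varepsilon$.

To partition, cycle through the coordinates that are not yet fixed. Cut $\mathbb Z$ at zero, cut a half-line $[a,\infty)$ into $[a,2a]$ and $[2a+1,\infty)$, treat negative half-lines symmetrically, and bisect finite intervals. Every solution is isolated after finitely many cuts.

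The function $B(a)$ is within a factor of two of $a\sum_{\Delta_x\le a}1/\Delta_x$. Counting lattice points gives the orders in Table 1, which also verify Assumption 1. The last column follows from Theorem 1.

**Table 1.** Convergence on $\mathbb Z^q$ under any exhaustive rule

| Dimension | Order of $B(a)$ | Necessary and sufficient condition |
|---|---|---|
| $q<\gamma$ | $a$ | none beyond a finite mean |
| $q=\gamma$ | $a\ln a$ | $\mathrm E[\varepsilon^+\ln(1+\varepsilon^+)]<\infty$ |
| $q>\gamma$ | $a^{q/\gamma}$ | $\mathrm E(\varepsilon^+)^{q/\gamma}<\infty$ |

For a quadratic bowl, finite variance therefore guarantees convergence when $q\le4$. For every $q\ge5$ there is a noise distribution with finite variance under which ESB&B fails almost surely.

Now list the solutions by increasing norm. For large $i$ we have $i\le C\|x_i\|^q$ and $B(\Delta_{x_i})\ge c\|x_i\|^q$, so (8) holds.

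Suppose that the optimum is unique, the noise is bounded below, and $\Pr\{\varepsilon>t\}$ is of order $t^{-\alpha}$ with $\alpha>q/\gamma>1$. By Theorem 2, under SA-Def the probability $\Pr\{k_0>k\}$ is of exact order
$$
k^{1-\alpha\gamma/q}.
$$
No exhaustive rule has a smaller order, although SA-Def knows neither $\alpha$ nor $\gamma$.

### 4.2. *Illustration: one close competitor*

Consider $N$ solutions with a unique optimum and $\sigma=1$. Let one gap equal $1/N$ and the others equal one. A floor cannot exceed $\vartheta/N$, so the guarantee in Theorem 3(a) is at best of order $N^3$. Since $N\le H<2N$, SA-Def guarantees order $N^2$, and Theorem 3(c) shows that this worst-case order cannot be reduced.

### 4.3. *Illustration: tied optima*

Let $\mathrm X=\{1,2,3\}$, with means $0,0,-1$ and $b=1$. Solution 2 has standard normal noise and the others have none. Suppose that the first split produces $\{1\}$ and $\{2,3\}$, and that solution 1 is visited in the first iteration.

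The subregion $\{2,3\}$ first becomes the record set when the random walk $S_n(2)$ first becomes positive. That passage time is finite almost surely but has infinite mean. Thus $\mathrm Ek_0=\infty$ for every such exhaustive rule, even with normal noise. Under a floor, the expected number of unsuitable record sets is nevertheless finite by Theorem 3(a).

## 5. Conclusions

Under Assumptions 1 and 2, ESB&B with exhaustive sampling converges on an infinite region exactly when $\mathrm EB(\xi)<\infty$. Under the conditions of Theorem 2, the integrated tail $\Psi$ determines the best attainable tail of $k_0$, up to constants and a superpolynomially small term. On a finite region with a unique optimum and bounded variances, the best worst-case order of $\mathrm Ek_0$ is $N+\sigma^2(\sum_x1/\Delta_x)^2$. SA-Def attains this order without knowing the gaps or the variances.

Several questions remain. For light-tailed noise, Theorem 2 gives superpolynomial decay but not its exact rate. Gaps that grow too slowly for Assumption 1 are not covered. We have not optimized the constants or tested SA-Def numerically.

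## References

Andradóttir, S. (1999) Accelerating the convergence of random search methods for discrete stochastic optimization. *ACM Transactions on Modeling and Computer Simulation*, **9**, 349–380.

Andradóttir, S. (2006) Simulation optimization with countably infinite feasible regions: efficiency and convergence. *ACM Transactions on Modeling and Computer Simulation*, **16**, 357–374.

Baum, L.E. and Katz, M. (1965) Convergence rates in the law of large numbers. *Transactions of the American Mathematical Society*, **120**, 108–123.

Bennett, G. (1962) Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, **57**, 33–45.

Blanchet, J., Liu, J. and Zwart, B. (2008) Large deviations perspective on ordinal optimization of heavy-tailed systems, in *Proceedings of the 2008 Winter Simulation Conference*.

Chen, C.H., Lin, J., Yücesan, E. and Chick, S.E. (2000) Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems*, **10**, 251–270.

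Fuk, D.K. and Nagaev, S.V. (1971) Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, **16**, 643–660.

Glynn, P. and Juneja, S. (2004) A large deviations perspective on ordinal optimization, in *Proceedings of the 2004 Winter Simulation Conference*.

Gut, A. (1978) Marcinkiewicz laws and convergence rates in the law of large numbers for random variables with multidimensional indices. *Annals of Probability*, **6**, 469–482.

Hong, L.J. and Nelson, B.L. (2006) Discrete optimization via simulation using COMPASS. *Operations Research*, **54**, 115–129.

Kagrecha, A., Nair, J. and Jagannathan, K. (2022) Statistically robust, risk-averse best arm identification in multi-armed bandits. *IEEE Transactions on Information Theory*, **68**.

Karnin, Z., Koren, T. and Somekh, O. (2013) Almost optimal exploration in multi-armed bandits, in *Proceedings of the 30th International Conference on Machine Learning*.

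Katz-Samuels, J. and Jamieson, K. (2020) The true sample complexity of identifying good arms, in *Proceedings of AISTATS 2020*. arXiv:1906.06594.

Kingman, J.F.C. (1962) Some inequalities for the queue GI/G/1. *Biometrika*, **49**, 315–324.

Li, Z., Fan, W. and Hong, L.J. (2023) The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

Li, Z., Fan, W. and Hong, L.J. (2025) UCB for large-scale pure exploration: beyond sub-Gaussianity. arXiv:2511.22273.

Lu, J., Zhou, T. and Osorio, C. (2021) Adaptive partitioning strategy for high-dimensional discrete simulation-based optimization problems. arXiv:2104.14119.

Norkin, V.I., Ermoliev, Y.M. and Ruszczyński, A. (1998) On optimal allocation of indivisibles under uncertainty. *Operations Research*, **46**, 381–395.

Paulson, E. (1964) A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics*, **35**, 174–180.

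Russo, D. (2020) Simple Bayesian algorithms for best-arm identification. *Operations Research*, **68**, 1625–1647.

Shi, L. and Ólafsson, S. (2000) Nested partitions method for global optimization. *Operations Research*, **48**, 390–407.

Smythe, R.T. (1974) Sums of independent random variables on partially ordered sets. *Annals of Probability*, **2**, 906–917.

Xu, W.L. and Nelson, B.L. (2013) Empirical stochastic branch-and-bound for optimization via simulation. *IIE Transactions*, **45**, 685–698.
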